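# Short Proofs of Complexity Results for Pareto and Majority Voting over Acyclic Binary *m*CP-nets

Claude

*Autonomous unpublished manuscript*

## Abstract

CP-nets describe preferences over exponentially many outcomes in little space, and an *m*CP-net collects the CP-nets of *m* agents. Lukasiewicz and Malizia classified ten Pareto and majority voting problems on polynomially connected classes of acyclic binary *m*CP-nets. Their central results are that the existence of a majority optimal outcome is $\Sigma_2^{\mathrm P}$-complete, and that recognizing a majority optimum outcome is $\Pi_2^{\mathrm P}$-complete. We give a short, self-contained proof of the whole classification in the same setting. All lower bounds come from one lemma, about a net that evaluates a Boolean formula. The simpler constructions are also smaller: indegree two replaces indegree three, and three agents replace six in the $\Sigma_2^{\mathrm P}$-hardness proof. A known argument on tournaments moreover shows that, in this setting, the existence of a majority optimum outcome is $\Pi_2^{\mathrm P}$-complete. This closes a gap in the original classification.

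## 1 Introduction

Many collective decisions in artificial intelligence, such as configuring a product or agreeing on a plan, require fixing several features at once. The combinations of values, called *outcomes*, are too numerous to be ranked explicitly. In a *CP-net* [1], an agent states only which value she prefers for each feature, given the values of some other features. She prefers one outcome to another if a sequence of such single-feature improvements leads from the latter to the former. An *mCP-net* [12] consists of one CP-net per agent, and the group compares two outcomes by a vote.

**Example 1.1.** Three friends must choose between sea and mountains, and between summer and winter.

- Ann prefers the sea and the summer unconditionally.
- Ben prefers the mountains. He prefers summer at the sea, and winter in the mountains.
- Cleo prefers winter. She prefers the sea in winter, and the mountains in summer.

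Two of them approve each step of the cycle

(sea, summer) → (mountains, summer) → (mountains, winter) → (sea, winter) → (sea, summer).

So no outcome is *majority optimal*, that is, undefeated. In particular, none is *majority optimum*, that is, defeats all the others. ◁

Lukasiewicz and Malizia [9, 10] located the resulting decision problems in the polynomial hierarchy. Most of their effort goes into two reductions from quantified Boolean formulas. These combine several kinds of auxiliary nets, and they are verified by case analyses organized into eight and five intermediate properties, respectively.

**Contributions.** We give short proofs of their classification, in the following strengthened form. All terms are defined in Section 2.

**Theorem 1.2.** *The upper bounds below hold on every polynomially connected class of acyclic binary mCP-nets. Those above* P *hold for every* NP*-representation scheme. The lower bounds hold on a polynomially connected class of acyclic binary mCP-nets of indegree at most two, with the stated number of agents. For the two dominance problems, they hold even on singly connected nets.*

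| Problem | Complexity | Agents for hardness |
|---|---|---|
| Pareto-Dominance | NP-complete | 1 |
| Is-Pareto-Optimal | co-NP-complete | 2 |
| Exists-Pareto-Optimal | always "yes" | – |
| Is-Pareto-Optimum | in LOGSPACE | – |
| Exists-Pareto-Optimum | in P | – |
| Majority-Dominance | NP-complete | 1 |
| Is-Majority-Optimal | co-NP-complete | 2 |
| Exists-Majority-Optimal | $\Sigma_2^{\mathrm P}$-complete | 3 |
| Is-Majority-Optimum | $\Pi_2^{\mathrm P}$-complete | 3 |
| Exists-Majority-Optimum | $\Pi_2^{\mathrm P}$-complete | 3 |

In [10], the indegree is three, Exists-Majority-Optimal is shown hard with six agents, and the upper bound in the last row is $\mathrm D_2^{\mathrm P}$, a class containing $\Pi_2^{\mathrm P}$.

The main simplification concerns Exists-Majority-Optimal. With three agents, a majority optimal outcome must give each feature the value that at least two agents prefer. This is one Boolean equation per feature. We choose the agents so that the solutions of these equations are just the truth assignments to the outer quantifier block. No gadget is then needed to detect or erase other outcomes.

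**Organization of the paper.** Section 2 fixes notation, and Section 3 proves the lemma on formula nets. Sections 4 and 5 treat Pareto and majority voting, with the two main reductions in Sections 5.2 and 5.3. Section 6 discusses earlier work and what we take from it, and Section 7 concludes.

## 2 Preliminaries

### 2.1 Preference relations and aggregation

A *profile* assigns to each of $m\ge 1$ agents a strict partial order on a common finite set of outcomes. An outcome $\beta$ *Pareto dominates* $\alpha$ if all agents prefer $\beta$ to $\alpha$. It *majority dominates* $\alpha$ if more than $m/2$ agents do. Both relations are asymmetric, and they coincide for $m\le2$. Under either relation, an outcome is *optimal* if nothing dominates it, and *optimum* if it dominates every other outcome.

For $s\in\{\text{Pareto},\text{Majority}\}$, we study these problems.

- **$s$-Dominance:** given a profile and outcomes $\alpha,\beta$, does $\beta$ dominate $\alpha$ under $s$?
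- **Is-$s$-Optimal** and **Is-$s$-Optimum:** given a profile and an outcome, is the outcome optimal (respectively, optimum) under $s$?
- **Exists-$s$-Optimal** and **Exists-$s$-Optimum:** does a given profile have such an outcome?

### 2.2 CP-nets

All features take the values 0 and 1. **We identify an outcome with the set of its features of value 1.** A (binary) *CP-net* $N$ is a directed graph on the features, together with a *rule* $v\leftarrow f_v$ for each feature $v$. Here $f_v$ is a Boolean function of the parents of $v$, given by its full table, and it specifies the preferred value of $v$. In our constructions, the parents of $v$ are exactly the features mentioned in its rule.

To *update* $v$ is to give it the current value of $f_v$. An update that changes the outcome is an *improving flip*, in which $v$ either *rises* to 1 or *falls* to 0. We say that $N$ *reaches* $\beta$ from $\alpha$ if zero or more updates lead from $\alpha$ to $\beta$. For $\beta\ne\alpha$, this is what it means for the agent to prefer $\beta$ to $\alpha$ [1].

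All our nets are *acyclic*. The *indegree* of a net is the largest number of parents of a feature. A net is *singly connected* if there is at most one directed path from any feature to any other. A class of nets is *polynomially connected* if the number of such paths is bounded by a fixed polynomial in the size of the net.

The next lemma collects standard consequences of acyclicity [1, 2].

**Lemma 2.1.** *Let $N$ be an acyclic binary CP-net.*

1. *Exactly one outcome $o_N$ admits no improving flip, and $N$ reaches it from every outcome.*
2. *Let $T$ be a set of childless features. From any outcome, $N$ reaches $o_N\cup T$ if and only if it reaches some outcome containing $T$.*
3. *In a sequence of improving flips, the number of flips of a feature $v$ is at most the number of directed paths ending in $v$, counting the path of length zero.*

*Proof.* (1) The equations $v=f_v$ determine the values one by one in topological order. Updating the features in that order produces this solution from any outcome.

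(2) From an outcome containing $T$, do the same but skip $T$. No rule depends on $T$, so the result is $o_N\cup T$. The converse is trivial.

(3) Between two flips of $v$, some parent must flip. So $v$ flips at most once more than all its parents together, and induction along a topological order gives the bound. ∎

By (3), improving flips cannot form a cycle, so the agent's preference is a strict partial order. By (1), $o_N$ is its optimum.

Call an acyclic binary net *thin* if its indegree is at most two and every feature that has a parent has at most one child. A path in a thin net is determined by its first edge and its last vertex. Hence thin nets form a polynomially connected class.

### 2.3 *m*CP-nets

An *mCP-net* is a profile $\langle N_1,\dots,N_m\rangle$ of CP-nets on the same features. The nets need not share a topological order. Structural conditions on an *m*CP-net, or on a class of them, refer to the individual nets.

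### 2.4 Computational complexity and representation schemes

Hardness is under polynomial-time many-one reductions. We use two classical facts. Satisfiability of CNF formulas is NP-complete [5]. Deciding the truth of $\forall X\,\exists Y\,\phi(X,Y)$, with $\phi$ in CNF, is $\Pi_2^{\mathrm P}$-complete [13, 14]. In both, we may assume that there is at least one clause, that no clause is empty, and that no clause mentions a variable twice.

An NP-*representation scheme* is an encoding of preferences in which outcomes are strings of polynomial length, recognizable in polynomial time, and deciding whether an agent prefers one outcome to another is in NP. By Lemma 2.1(3), every polynomially connected class of acyclic binary CP-nets is such a scheme, with flipping sequences as certificates.

## 3 Complexity of basic tasks on CP-nets

We first turn a formula into a net, and then apply the construction to a single agent.

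### 3.1 Formula nets

Let $\phi$ be a CNF formula. Bracket each clause, and then the conjunction of the clauses, to obtain a binary parse tree whose leaves are labelled by literals. The net $F(\phi)$ has two *inputs* $z^+,z^-$ for each variable $z$, and one *gate* for each node of the tree. We write $I$ for the set of inputs and $t$ for the root gate. The rules are as follows, with the first three rows taken from [10].

| Feature | Preferred value |
|---|---|
| input | $1$ |
| leaf labelled $z$ | $z^+\wedge\neg z^-$ |
| leaf labelled $\neg z$ | $z^-\wedge\neg z^+$ |
| disjunction node with arguments $g,g'$ | $g\vee g'$ |
| conjunction node with arguments $g,g'$ | $g\wedge g'$ |

The net is thin, $t$ is childless, and $o_{F(\phi)}=I$.

We identify a partial truth assignment $\sigma$ with the outcome
$$\{z^+:\sigma(z)=\text{true}\}\cup\{z^-:\sigma(z)=\text{false}\}.$$
For a complete assignment $\rho$, let $\hat\rho$ consist of $\rho$ and the gates whose subformulas are true under $\rho$. Thus $t\in\hat\rho$ exactly when $\rho$ satisfies $\phi$.

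**Lemma 3.1.**

1. *If $\rho$ is a complete assignment and $\alpha\cap I\subseteq\rho$, then $F(\phi)$ reaches $\hat\rho$ from $\alpha$.*
2. *If $F(\phi)$ reaches $\beta$ from a partial assignment $\sigma$, then all gates in $\beta$ are true under some complete assignment $\rho\supseteq\sigma$.*

*Proof.* (1) Raise the missing inputs of $\rho$, and then update the gates from the leaves to the root.

(2) Fix a flipping sequence from $\sigma$ to $\beta$. Inputs never fall, so each pair $(z^+,z^-)$ takes at most one of the values $10$ and $01$ along the sequence. Let $\rho(z)$ be true if it takes the value $10$, and false otherwise. Then $\rho\supseteq\sigma$, and a leaf can rise only if its literal is true under $\rho$. All gates start at 0. A disjunction rises only when one of its arguments is 1, and a conjunction only when both are. By induction along the sequence, every gate that rises is true under $\rho$. ∎

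### 3.2 Complexity of dominance on CP-nets

**Theorem 3.2.** *Deciding whether a CP-net prefers one given outcome to another is* NP*-hard, even for thin, singly connected nets.*

*Proof.* Delete the conjunction nodes from $F(\phi)$. No remaining feature loses a parent, so Lemma 3.1 still holds for the remaining features. The net is now singly connected, since a variable occurs at most once in each clause.

The gates representing whole clauses form a set $T$ of childless features. By Lemma 3.1, the net reaches an outcome containing $T$ from $\varnothing$ exactly when $\phi$ is satisfiable. By Lemma 2.1(2), this holds exactly when $I\cup T$ is preferred to $\varnothing$. ∎

Since inputs never fall, $\varnothing$ is never preferred to $I\cup T$. The same instances therefore show that incomparability of two outcomes is co-NP-hard.

## 4 Complexity of Pareto voting on *m*CP-nets

We consider dominance, optimal outcomes, and optimum outcomes in turn. The upper bounds in this section are the routine ones of [10], included for completeness.

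### 4.1 Complexity of Pareto dominance

**Theorem 4.1.** *Pareto-Dominance is in* NP *for every* NP*-representation scheme. It is* NP*-hard for one agent with a thin, singly connected net.*

*Proof.* For membership, guess one certificate per agent. Hardness is Theorem 3.2. ∎

### 4.2 Complexity of Pareto optimality

Let $R$ be a set of features containing $t$. The *trigger net* on $R$ has the rules $t\leftarrow1$ and $v\leftarrow t$ for all $v\in R\setminus\{t\}$. It is thin. Starting from $\varnothing$, the first flip must raise $t$. After that, $t$ never falls and any other feature may rise. Hence:

> (∗) The nonempty outcomes that the trigger net reaches from $\varnothing$ are exactly those containing $t$.

**Theorem 4.2.** *Is-Pareto-Optimal is in* co-NP *for every* NP*-representation scheme, and it is* co-NP*-hard for two agents with thin nets. Every acyclic binary mCP-net has a Pareto optimal outcome.*

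*Proof.* To refute optimality, guess a dominating outcome and its certificates.

For hardness, pair $F(\phi)$ with the trigger net on all its features. By (∗), the outcome $\varnothing$ is Pareto dominated exactly when $F(\phi)$ reaches from it an outcome containing $t$. By Lemma 3.1, this means that $\phi$ is satisfiable.

Finally, the first agent prefers nothing to $o_{N_1}$, so this outcome is Pareto optimal. ∎

### 4.3 Complexity of Pareto optimums

**Theorem 4.3.** *On acyclic binary mCP-nets, Is-Pareto-Optimum is in* LOGSPACE*, and Exists-Pareto-Optimum is in* P*.*

*Proof.* By Lemma 2.1(1), an outcome is Pareto optimum exactly when it equals every $o_{N_i}$, that is, when it satisfies every rule of every agent. The required table look-ups need only logarithmic space. To decide existence, compute $o_{N_1}$ in topological order and test it. ∎

## 5 Complexity of majority voting on *m*CP-nets

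We follow the same order as in Section 4. Both second-level reductions start from a formula
$$\Phi=\forall X\,\exists Y\,\phi(X,Y),$$
with $\phi$ in CNF, and both are plainly computable in polynomial time. We assume that $\phi$ has a unit clause $(y_0)$ with $y_0\in Y$. Adding such a clause on a fresh variable does not affect the truth of $\Phi$.

A *counterexample* is an assignment to all of $X$, and to no other variable, that has no extension satisfying $\phi$. So $\Phi$ is false exactly when it has a counterexample.

### 5.1 Complexity of majority dominance

**Theorem 5.1.** *Majority-Dominance is in* NP *for every* NP*-representation scheme. It is* NP*-hard for one agent with a thin, singly connected net.*

*Proof.* For membership, guess certificates for more than half of the agents. Hardness is Theorem 3.2. ∎

### 5.2 Complexity of majority optimality

**Theorem 5.2.** *For every* NP*-representation scheme, Is-Majority-Optimal is in* co-NP *and Exists-Majority-Optimal is in $\Sigma_2^{\mathrm P}$. The former is* co-NP*-hard for two agents with thin nets.*

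*Proof.* A dominating outcome and its certificates refute optimality, which gives the first bound. Guessing the optimal outcome gives the second. Hardness follows from Theorem 4.2, since Pareto and majority dominance coincide for two agents. ∎

We come to the first main reduction. It uses only the features of $F(\phi)$. Let $R$ consist of all gates and the inputs of the variables in $Y$, and let $f_v$ denote the preferred value of $v$ in $F(\phi)$. The profile $\mathcal M(\Phi)$ has these rules.

| | $x^+$ ($x\in X$) | $x^-$ ($x\in X$) | $t$ | $v\in R\setminus\{t\}$ |
|---|---|---|---|---|
| $N_1$ | $1$ | $1$ | $f_t$ | $f_v$ |
| $N_2$ | $0$ | $\neg x^+$ | $1$ | $t$ |
| $N_3$ | $\neg x^-$ | $0$ | $0$ | $0$ |

Thus $N_1=F(\phi)$, and on $R$ the net $N_2$ is the trigger net. All three nets are thin.

**Lemma 5.3.** *The majority optimal outcomes of $\mathcal M(\Phi)$ are exactly the counterexamples of $\Phi$.*

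*Proof.* *Every optimal outcome is an assignment to $X$.* In an optimal outcome, each feature has the value prescribed by a majority of its three rules, since otherwise two agents approve of flipping it. Reading down the columns gives
$$x^+=\neg x^-\quad(x\in X),\qquad t=f_t,\qquad v=f_v\wedge t\quad(v\in R\setminus\{t\}).$$
Suppose that $t=1$. Then $v=f_v$ throughout $R$. So $y_0^+=y_0^-=1$, the gate of the clause $(y_0)$ is 0, and so are all conjunctions above it. This contradicts $t=1$. Hence $t=0$, and all of $R$ is 0. The outcome therefore consists of exactly one of $x^+,x^-$ for each $x\in X$.

Now fix an assignment $\sigma$ to all of $X$.

*If $\sigma$ has a satisfying extension $\rho$, then $\sigma$ is dominated.* The outcome $\hat\rho$ contains $t$ and agrees with $\sigma$ outside $R$. It is reached from $\sigma$ by $N_1$, by Lemma 3.1(1), and by $N_2$, by (∗).

*If some $\beta$ dominates $\sigma$, then $\sigma$ has a satisfying extension.* In each net, the rules of a pair $(x^+,x^-)$ mention no other feature. The values that the pair can reach, apart from its initial value, are these.

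| Initial value | $N_1$ | $N_2$ | $N_3$ |
|---|---|---|---|
| $10$ | $11$ | $00,\ 01$ | none |
| $01$ | $11$ | none | $00,\ 10$ |

No new value is reached by two agents. So $\beta$ agrees with $\sigma$ outside $R$, and must contain a feature of $R$. The net $N_3$ never raises such a feature, so both $N_1$ and $N_2$ reach $\beta$ from $\sigma$. By (∗), $t\in\beta$. By Lemma 3.1(2), an extension of $\sigma$ satisfies $\phi$. ∎

**Theorem 5.4.** *Exists-Majority-Optimal is $\Sigma_2^{\mathrm P}$-hard for three agents with thin nets.*

*Proof.* By Lemma 5.3, $\mathcal M(\Phi)$ has a majority optimal outcome exactly when $\Phi$ is false. ∎

Three agents are necessary: with at most two, the answer is always "yes", by Theorem 4.2.

### 5.3 Complexity of majority optimums

The upper bound for the existence problem uses the halving argument for tournaments of Erdős [4], in the way that Gilboa et al. [6] use it to certify the absence of a winner.

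**Theorem 5.5.** *For every* NP*-representation scheme, Is-Majority-Optimum and Exists-Majority-Optimum are in $\Pi_2^{\mathrm P}$.*

*Proof.* An outcome is optimum if, for every other outcome, there is a certificate of dominance. This is a $\Pi_2^{\mathrm P}$ condition.

For existence, let the number of outcomes be at most $2^n$, where $n\geq1$ is polynomial in the input size. Say that $\alpha$ *covers* a set $S$ of outcomes if it majority dominates every member of $S\setminus\{\alpha\}$. We claim that an optimum exists if and only if every set of at most $n+1$ outcomes is covered by some outcome. By Theorem 5.1, the latter is a $\Pi_2^{\mathrm P}$ condition.

An optimum covers every set. Suppose that there is no optimum. Start with $S=\varnothing$, and let $D$ be the set of outcomes that dominate all members of $S$. If $D\ne\varnothing$, then by asymmetry some member of $D$ is dominated by at most $(|D|-1)/2$ members of $D$. Adding it to $S$ shrinks $D$ to less than half its size. After at most $n$ steps, $D$ is empty.

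Now any outcome covering $S$ lies in $S$, and by asymmetry there is at most one. If there is one, it is not an optimum, so we can add to $S$ a different outcome that it fails to dominate. The resulting set has at most $n+1$ members, and nothing covers it. ∎

In the second main reduction, a single outcome has to defeat all others, including those that encode no assignment. To handle them, consider the following monotone formula in the inputs of $F(\phi)$:
$$\psi=\bigvee_{x\in X}(x^+\wedge x^-)\ \vee\ \bigvee_{y\in Y}(y^+\vee y^-).$$
It is false in $\alpha$ exactly when $\alpha\cap I$ is a partial assignment to $X$.

Bracket $\psi$ so that its connectives are binary, and introduce a new feature for each occurrence of a connective. Let $H$ be the set of these features, and let $h$ be the outermost one. For $v\in H$, let $c_v$ be that connective applied to its two arguments, which are features in $I\cup H$. Add one more feature $u$. The profile $\mathcal M'(\Phi)$ has these rules.

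| | input | gate $v\ne t$ of $F(\phi)$ | $t$ | $v\in H$ | $u$ |
|---|---|---|---|---|---|
| $N_1'$ | $1$ | $f_v$ | $f_t$ | $1$ | $1$ |
| $N_2'$ | $t$ | $0$ | $1$ | $c_v$ | $h\wedge\neg t$ |
| $N_3'$ | $1$ | $0$ | $1$ | $1$ | $1$ |

The net $N_1'$ is $F(\phi)$ with some isolated features added. All three nets are thin. For $N_2'$, this is because $t$ has no parent and each input occurs once in $\psi$. Put
$$\omega=I\cup H\cup\{t,u\}.$$

**Lemma 5.6.** *No outcome other than $\omega$ is majority optimum in $\mathcal M'(\Phi)$, and $\omega$ is majority optimum if and only if $\Phi$ is true.*

*Proof.* The optimums of the three nets are $\omega\setminus\{t\}$, $\omega\setminus\{u\}$, and $\omega$. Moreover, $t$ is childless in $N_1'$, and $u$ is childless in $N_2'$. So the first agent prefers only $\omega\setminus\{t\}$ to $\omega$, the second only $\omega\setminus\{u\}$, and the third nothing. Hence nothing majority dominates $\omega$, which proves the first assertion.

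The third agent prefers $\omega$ to every $\alpha\ne\omega$. By Lemma 2.1(2), $\omega$ therefore majority dominates such an $\alpha$ if and only if

- (a) $N_1'$ reaches from $\alpha$ an outcome containing $t$, or
- (b) $N_2'$ reaches from $\alpha$ an outcome containing $u$.

*Suppose that $\Phi$ is true.* If $t\in\alpha$, then (a) holds trivially, so let $t\notin\alpha$. If $\psi$ is true in $\alpha$, then updating $H$ in topological order, and then $u$, gives (b). Otherwise, $\alpha\cap I$ is a partial assignment to $X$. It extends to a satisfying assignment of $\phi$, and Lemma 3.1(1) gives (a).

*Suppose that $\Phi$ has a counterexample $\sigma$,* and take $\alpha=\sigma$. Then (a) fails by Lemma 3.1(2). In $N_2'$, inputs can only fall while $t=0$. During that time they form a subset of $\sigma$, so no feature of $H$ rises, and neither does $u$. Once $t$ has risen, it stays at 1 and prevents $u$ from rising. So (b) fails too. ∎

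**Theorem 5.7.** *Is-Majority-Optimum and Exists-Majority-Optimum are $\Pi_2^{\mathrm P}$-hard for three agents with thin nets.*

*Proof.* By Lemma 5.6, the maps $\Phi\mapsto(\mathcal M'(\Phi),\omega)$ and $\Phi\mapsto\mathcal M'(\Phi)$ are the required reductions. ∎

Theorems 4.1–4.3, 5.1, 5.2, 5.4, 5.5, and 5.7 together prove Theorem 1.2.

## 6 Related work

### 6.1 Dominance in CP-nets

The flipping semantics and the topological sweep of Lemma 2.1 are due to Boutilier et al. [1]. They also showed that dominance is NP-complete for singly connected binary nets, and in NP for polynomially connected classes. These results build on work of Brafman and Domshlak [2] on planning, which is the origin of the path-counting bound. When cycles are allowed, dominance is PSPACE-complete [7].

### 6.2 Local majority and tournaments

Taking a majority vote on each single flip was studied by Xia, Conitzer, and Lang [15, 3]. Li, Vo, and Kowalczyk [8] use the winners of these local votes as candidates when computing majority optimal outcomes. The first step of Lemma 5.3 applies the same necessary condition to design a reduction.

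Gilboa et al. [6] use small sets of candidates to show that the existence of a winner in a tournament with polynomial-time comparisons is in $\mathrm S_2^{\mathrm P}$. The second half of Theorem 5.5 adapts that argument to comparisons in NP.

### 6.3 Global voting over CP-nets

Rossi, Venable, and Walsh [12] introduced *m*CP-nets and their voting semantics. The classification reproved here is due to Lukasiewicz and Malizia [9, 10], who later also treated max and rank voting [11]. We know of no proofs of its second-level lower bounds other than theirs.

We keep several of their ideas. The encoding of a variable by two features that can only rise, and the consistency argument behind Lemma 3.1, come from their formula nets. Theorem 3.2 is their reduction with clauses split into binary disjunctions. The guess-and-check upper bounds are also theirs. So is the plan of Lemma 5.6, with two flag features and three agents: one tests the formula, one detects malformed outcomes, and one always supports the target.

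The savings are in three places.

1. **No reset mechanism.** Both second-level reductions in [10] rely on a second, "summarized" formula net. It has a switch that returns the working features to their initial values, and it needs its own correctness proof. We use $F(\phi)$ as it stands. In Lemma 5.3, the evaluated formula is itself the dominating outcome. In Lemma 5.6, the target differs from the first agent's optimum in one childless feature, so the ordinary sweep finishes the job.
2. **No detector for majority optimality.** In [10], malformed outcomes are eliminated through a disjunctive net and a case analysis over coalitions of six agents. The equations in Lemma 5.3 replace both.
3. **One formula net for Pareto optimality.** The reduction in [10] gives each agent two linked copies of the formula net. Ours pairs one copy with the trigger net.

## 7 Conclusion

On polynomially connected classes of acyclic binary *m*CP-nets, the second-level lower bounds for majority voting follow from one lemma on formula nets and two small tables of rules. They hold with three agents and indegree two. With fewer agents, the three problems concerned are in P. We have not considered profiles of indegree one. Dominance is tractable for such nets [1], so a different picture is to be expected there.
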